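\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A counting proof of the consistency of the quantile-copula conditional density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Faugeras's theorem on the rate of convergence of the quantile-copula estimator of a conditional density. Differences of ranks are binomial counts, so the inequalities of Chebyshev and Markov suffice to control the effect of the unknown margins. The kernel is never expanded, and no empirical process theory is needed. The proof covers the whole stated range of bandwidths, which the original argument does not. We also prove the almost sure rate and a corrected form of the central limit theorem.
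\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair of real random variables $(X,Y)$, and the problem of estimating the conditional density $f(y|x)$ from the first $n$ of them. The classical kernel estimator is a ratio, and it is unstable where the density of $X$ is small. Faugeras \cite{F2007} replaced it by a product of two kernel estimators: one of the density of $Y$, with bandwidth $h_n$, and one of the copula density, with bandwidth $a_n$. His main theorem\footnote{All numbers and comments concerning \cite{F2007} refer to the arXiv version. We have not consulted the journal version, whose hypotheses may differ.} \cite[Theorem 3.1]{F2007} states that the error is
\[
O_P\Big(\frac1{\sqrt{nh_n}}+h_n^2+\frac1{\sqrt{na_n^2}}+a_n^2\Big)
\]
whenever these four terms tend to zero. With known margins this would be a routine computation of bias and variance. The difficulty is that the copula factor is built from ranks and evaluated at a random point, so it is not a sum of independent terms.

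\subsection{Proofs by Taylor expansion}
The usual remedy is to expand the kernel around the unobserved uniform variables. Stute \cite{S1984} did so for the nearest neighbor regression estimator of Yang \cite{Y1981}, with a twice differentiable kernel and $na_n^3\to\infty$. Fermanian \cite{Fe2005} treated the kernel copula density estimator. The proof in \cite{F2007} is of this type, and its remainder bounds are small enough only if $na_n^6$ stays away from zero (see section \ref{comparison}). Uniform consistency was later studied in \cite{F2012}.

\subsection{Proofs for related estimators}
One may also write the copula factor as an integral against the empirical copula and use the theory of the empirical copula process. Geenens, Charpentier and Paindaveine \cite{GCP2017} follow this route for a probit-transformed estimator, with bandwidths $n^{-\alpha}$, $0<\alpha<1/4$, and global conditions on the copula. Nagler and Czado \cite{NC2016} study products of marginal and copula density estimators under a condition of the form $na_n^4/\ln n\to\infty$. Janssen, Swanepoel and Veraverbeke \cite{JSV2017} consider a Bernstein estimator of the conditional density. We know of no earlier proof of Faugeras's theorem in its full range $na_n^2\to\infty$.

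\subsection{A proof by counting}
The copula factor depends on the data only through the differences $F_n(x)-F_n(X_i)$ and $G_n(y)-G_n(Y_i)$ of the empirical distribution functions. About $na_n^2$ observations contribute to it. For each of them, these differences are binomial proportions with mean $O(a_n)$, hence with error $O(\sqrt{a_n/n})$. After division by the bandwidth, each value of a Lipschitz kernel changes by $O(1/\sqrt{na_n})$. This is smaller than the target $1/\sqrt{na_n^2}$ by a factor $\sqrt{a_n}$, so we can simply add the absolute errors.

Restricting the sum to a window, and using the smallness of the increments of $F_n-F$ there, are ideas found in the work of Stute \cite{S1982,S1984}, which is the closest to ours. Our point is that, for the present estimator, they make the expansion unnecessary and require only the variance of a binomial variable.

Section 2 defines the estimator. Section 3 gives the results, and section 4 compares the proof with the original one. The lemmas are proved in section 5. The main theorem uses only the first two of them.

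\section{Presentation of the estimator}

\subsection{The quantile transform and the copula representation}
Let $F$ and $G$ be the distribution functions of $X$ and $Y$, assumed continuous and strictly increasing, and let $g$ be the density of $Y$. The variables $U_i=F(X_i)$ and $V_i=G(Y_i)$ are uniform on $(0,1)$. Their joint density $c$, assumed to exist, is the copula density. Fix $x$ and $y$, and put $u=F(x)$ and $v=G(y)$, both in $(0,1)$. The quantity to be estimated is
\[
f(y|x)=g(y)\,c(u,v).
\]

\subsection{Construction of the estimator}
Let $F_n$ and $G_n$ be the empirical distribution functions, and set
\[
Z_i=(u-U_i,\;v-V_i),\qquad
\hat Z_i=\big(F_n(x)-F_n(X_i),\;G_n(y)-G_n(Y_i)\big).
\]
Given kernels $K_0$ on $\R$ and $K$ on $\R^2$, define
\[
\hat g_n=\frac1{nh_n}\sum_{i=1}^nK_0\Big(\frac{y-Y_i}{h_n}\Big),\qquad
\hat c_n=\frac1{na_n^2}\sum_{i=1}^nK\Big(\frac{\hat Z_i}{a_n}\Big),\qquad
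c_n=\frac1{na_n^2}\sum_{i=1}^nK\Big(\frac{Z_i}{a_n}\Big).
\]
The estimator of \cite{F2007} is $\hat f_n(y|x)=\hat g_n\hat c_n$. The unobservable quantity $c_n$ is an ordinary kernel estimator of $c(u,v)$.

Since $F$ and $G$ preserve order, the coordinates of $\hat Z_i$ and $Z_i$ are related, for $\ell=1,2$, by
\begin{equation}\label{H}
\hat Z_{i,\ell}=H_\ell(Z_{i,\ell}),\qquad
nH_\ell(s)=
\begin{cases}
\phantom{-}\#\{j\le n:\ 0\le Z_{j,\ell}<s\}&\text{if }s\ge0,\\
-\#\{j\le n:\ s\le Z_{j,\ell}<0\}&\text{if }s<0.
\end{cases}
\end{equation}
The function $H_\ell$ is nondecreasing. For $|s|\le s_0:=\min(u,1-u,v,1-v)$, the count in \eqref{H} is binomial with parameters $n$ and $|s|$. Thus $H_\ell(s)$ has mean $s$ and variance at most $|s|/n$.

\section{Asymptotic results}

\subsection{Notation and assumptions}
We write $|\cdot|$ for the maximum norm and $\|k\|_2^2=\int k^2$. In addition to the conditions of section 2, we assume throughout that:
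\begin{enumerate}
\item[(i)] $g$ and $c$ are twice continuously differentiable near $y$ and $(u,v)$ respectively;
\item[(ii)] $K_0$ and $K$ are bounded Borel functions with integral one and first moments zero, which vanish outside $[-M,M]$ and $[-M,M]^2$ respectively;
\item[(iii)] $|K(z)-K(z')|\le L|z-z'|$ for all $z,z'\in\R^2$.
\end{enumerate}
These conditions are weaker than those of \cite{F2007}. There $K$ is a twice differentiable product kernel with bounded support, so it is Lipschitz. The densities are assumed smooth on their supports. As in \cite[section 5.2]{F2007}, this is understood to apply around the point of estimation, since a kernel estimator is in general inconsistent at a jump of the density.

\subsection{Weak and strong consistency}
The following is the main theorem of \cite{F2007}.

\begin{theorem}\label{weak}
If $h_n\to0$, $a_n\to0$, $nh_n\to\infty$ and $na_n^2\to\infty$, then
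\[
\hat f_n(y|x)=f(y|x)+O_P\Big(\frac1{\sqrt{nh_n}}+h_n^2+\frac1{\sqrt{na_n^2}}+a_n^2\Big).
\]
\end{theorem}

\begin{proof}
Write
\begin{equation}\label{dec}
\hat f_n(y|x)-f(y|x)=c(u,v)\,[\hat g_n-g(y)]+\hat g_n\,[c_n-c(u,v)]+\hat g_n\,[\hat c_n-c_n].
\end{equation}
By Lemma \ref{kde}, the first bracket is $O_P(h_n^2+1/\sqrt{nh_n})$ and the second is $O_P(a_n^2+1/\sqrt{na_n^2})$. In particular $\hat g_n=O_P(1)$. By Lemma \ref{approx}, the third bracket is $O_P(1/\sqrt{na_n})=o_P(1/\sqrt{na_n^2})$.
\end{proof}

\begin{remark}
The choice $h_n=n^{-1/5}$, $a_n=n^{-1/6}$ gives the rate $n^{-1/3}$.
\end{remark}

The same decomposition yields \cite[Theorem 3.2]{F2007}. No monotonicity of the bandwidths is required.

\begin{theorem}\label{strong}
Suppose, as in \cite{F2007}, that $K_0$ has bounded variation. If $h_n\to0$, $a_n\to0$, $nh_n/\ln\ln n\to\infty$ and $na_n^2/\ln\ln n\to\infty$, then
\[
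\hat f_n(y|x)=f(y|x)+O_{a.s.}\bigg(\sqrt{\frac{\ln\ln n}{nh_n}}+h_n^2+\sqrt{\frac{\ln\ln n}{na_n^2}}+a_n^2\bigg).
\]
\end{theorem}

\begin{proof}
The first two brackets in \eqref{dec} have means $O(h_n^2)$ and $O(a_n^2)$ by Lemma \ref{kde}. By Lemma \ref{lil}, they differ from their means by $O_{a.s.}(\sqrt{\ln\ln n/(nh_n)})$ and $O_{a.s.}(\sqrt{\ln\ln n/(na_n^2)})$. In particular $\hat g_n=O_{a.s.}(1)$. The third bracket is $O_{a.s.}(\sqrt{\ln\ln n/(na_n)})$ by Lemma \ref{approxas}.
\end{proof}

\subsection{Convergence in distribution}
The limit law in \cite[Theorem 3.3]{F2007} omits the bias, and also the variance of $\hat g_n$. Once these are restored, asymptotic normality holds for all the bandwidths allowed there. Put
\[
\mu_n=E\hat g_n\,Ec_n,\qquad
\sigma_n^2=f(y|x)\bigg(\frac{g(y)\|K\|_2^2}{na_n^2}+\frac{c(u,v)\|K_0\|_2^2}{nh_n}\bigg).
\]

\begin{theorem}\label{clt}
Under the conditions of Theorem \ref{weak}, if $f(y|x)>0$, then $(\hat f_n(y|x)-\mu_n)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$.
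\end{theorem}

\begin{proof}
By Lemmas \ref{kde} and \ref{approx},
\begin{align*}
\hat f_n(y|x)-\mu_n&=(Ec_n)[\hat g_n-E\hat g_n]+\hat g_n[c_n-Ec_n]+\hat g_n[\hat c_n-c_n]\\
&=c(u,v)[\hat g_n-E\hat g_n]+g(y)[c_n-Ec_n]+o_P(\sigma_n).
\end{align*}
The leading part is a sum of $n$ independent centered variables, each bounded by $O(\sigma_n^2)=o(\sigma_n)$. The product $K_0((y-Y_1)/h_n)K(Z_1/a_n)$ vanishes unless $(U_1,V_1)$ lies in a rectangle around $(u,v)$ with sides $O(a_n)$ and $O(h_n)$. Hence $\operatorname{Cov}(\hat g_n,c_n)=O(1/(na_n))=o(\sigma_n^2)$. By Lemma \ref{kde}, the leading part therefore has variance $\sigma_n^2(1+o(1))$, and Lindeberg's theorem applies.
\end{proof}

\begin{remark}
The claim in \cite{F2007} is that $\sqrt{na_n^2}\,(\hat f_n(y|x)-f(y|x))$ tends to $\mathcal N(0,g(y)f(y|x)\|K\|_2^2)$. When $f(y|x)>0$, Theorem \ref{clt} and convergence of types show that this holds if and only if $a_n^2/h_n\to0$ and $\sqrt{na_n^2}\,(\mu_n-f(y|x))\to0$. The second condition follows from $na_n^2(a_n^4+h_n^4)\to0$. For $h_n=n^{-1/5}$ and $a_n=n^{-1/6}$, the limit has the stated variance, but by Lemma \ref{kde} its mean is $\frac12g(y)\int z^T\nabla^2c(u,v)z\,K(z)\,dz$.
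\end{remark}

\section{Comparison with the original proof}\label{comparison}
In \cite{F2007}, the passage from $\hat c_n$ to $c_n$ takes two steps. One moves the data from $F_n(X_i)$ to $F(X_i)$, and the other moves the evaluation point from $F_n(x)$ to $F(x)$, and likewise for $Y$. Each displacement has order $n^{-1/2}$. Lemmas 5.4 and 5.5 of that paper treat them with three Taylor expansions, the Kolmogorov--Smirnov bound, Hoeffding's inequality and results on the estimation of density gradients. But the two displacements nearly cancel. Their difference has order $\sqrt{a_n/n}$, and keeping them together removes the need for all these tools.

It also removes a restriction. Both lemmas leave a remainder which is bounded there by $O_P(1/(na_n^4))$, and
\[
na_n^4\Big(a_n^2+\frac1{\sqrt{na_n^2}}\Big)=na_n^6+\sqrt{na_n^6}.
\]
So this bound is within the claimed rate only if $\liminf na_n^6>0$. For $a_n=n^{-1/3}$, which the theorem allows, it diverges. Lemma \ref{approx} below has no such remainder.

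\section*{Discussion}
The cost of not knowing the margins is controlled by a one-dimensional counting error, of order $1/\sqrt{na_n}$, while the sampling error of the copula factor is two-dimensional. This gap accounts for all three theorems. The proof of Lemma \ref{approx} gives the same bound for any fixed number $d$ of coordinates, because the probability $O(a_n^d)$ of the window cancels the normalization $a_n^{-d}$. We have not considered the expansions of the moments of $\hat f_n(y|x)$ sketched in \cite[section 3.4]{F2007}.

\section{Appendix: auxiliary results}
Subsections \ref{sec:kde} and \ref{sec:approx} complete the proofs of Theorems \ref{weak} and \ref{clt}. Subsection \ref{sec:as} is needed only for Theorem \ref{strong}.

\subsection{Convergence of $\hat g_n$ and $c_n$}\label{sec:kde}
The following computation is classical \cite{P1962}. It applies to $\hat g_n$ with $W_i=y-Y_i$ and to $c_n$ with $W_i=Z_i$.

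\begin{lemma}\label{kde}
Let $W_i$ be i.i.d.\ in $\R^d$, with a density $p$ that is twice continuously differentiable near $0$. Let $k$ be a bounded Borel function with bounded support, $\int k=1$ and $\int wk(w)\,dw=0$. If $b_n\to0$, then $p_n=(nb_n^d)^{-1}\sum_{i\le n}k(W_i/b_n)$ satisfies
\[
Ep_n=p(0)+\frac{b_n^2}2\int w^T\nabla^2p(0)w\,k(w)\,dw+o(b_n^2),\qquad
nb_n^d\operatorname{Var}p_n\to p(0)\|k\|_2^2 .
\]
In particular $p_n-p(0)=O_P(b_n^2+1/\sqrt{nb_n^d})$.
\end{lemma}

\begin{proof}
A change of variables gives
\[
Ep_n=\int k(w)p(b_nw)\,dw,\qquad
nb_n^d\operatorname{Var}p_n=\int k(w)^2p(b_nw)\,dw-b_n^d(Ep_n)^2 .
\]
Apply Taylor's formula to $p$ in the first integral and continuity in the second. The last assertion follows from Chebyshev's inequality.
\end{proof}

\subsection{Approximation of $\hat c_n$ by $c_n$}\label{sec:approx}

\begin{lemma}\label{approx}
If $a_n\to0$ and $na_n\to\infty$, then $\hat c_n-c_n=O_P(1/\sqrt{na_n})$.
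\end{lemma}

\begin{proof}
Put $r=2Ma_n$, and take $n$ so large that $r\le s_0$.

\emph{Distant observations.} Let $A_n$ be the event that $|H_\ell(s)-s|<r/2$ for $s=\pm r$ and $\ell=1,2$. By Chebyshev's inequality, $P(A_n^c)\le16/(nr)\to0$. Since $H_\ell$ is nondecreasing, on $A_n$ the inequality $|Z_i|>r$ implies $|\hat Z_i|>r/2=Ma_n$. Such an observation contributes to neither $\hat c_n$ nor $c_n$. Hence, by (iii),
\begin{equation}\label{key}
|\hat c_n-c_n|\le T_n:=\frac L{na_n^3}\sum_{i=1}^n|\hat Z_i-Z_i|\,\I_{|Z_i|\le r}\qquad\text{on }A_n .
\end{equation}

\emph{Nearby observations.} We bound the mean of $T_n$ over the whole probability space. Condition on $Z_i$, with $|Z_i|\le r$, and put $s=Z_{i,\ell}$. The count in \eqref{H} equals $B+e$. Here $B$ comes from the indices $j\ne i$ and is binomial with parameters $n-1$ and $|s|$, while $e\in\{0,1\}$ comes from $j=i$. Therefore
\[
n|\hat Z_{i,\ell}-Z_{i,\ell}|=\big|B+e-n|s|\big|\le\big|B-(n-1)|s|\big|+1,
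\]
and the right side has conditional mean at most $\sqrt{nr}+1$. Since $c$ is bounded near $(u,v)$, we have $P(|Z_1|\le r)=O(a_n^2)$. Summing over $\ell$ and $i$ gives
\[
ET_n\le\frac{2L(\sqrt{nr}+1)}{na_n^3}\,P(|Z_1|\le r)=O\Big(\frac1{\sqrt{na_n}}\Big).
\]
Markov's inequality and \eqref{key} finish the proof.
\end{proof}

\subsection{Almost sure bounds}\label{sec:as}
We need an iterated logarithm bound for ordinary kernel sums along arbitrary bandwidth sequences. Bounds of this kind are known; see Dony and Einmahl \cite{DE2009}. We include a proof, which uses dyadic blocks in the sample size and the bandwidth as in Einmahl and Mason \cite{EM2005}.

Let $\mathcal K_+$ be the set of bounded, nonnegative Borel functions $k$ on $\R^d$ with bounded support such that $t\mapsto k(tw)$ is nonincreasing on $(0,\infty)$ for every $w$. Let $\mathcal K$ be the set of differences of two such functions. Then $\mathcal K$ contains $K$, and it contains $K_0$ if $K_0$ has bounded variation. Indeed, for either kernel $k$, let $k^*(w)$ be the total variation of $t\mapsto k(tw)$ on $[1,\infty)$ for $w\neq0$, and set $k^*(0)=|k(0)|$. Both $k^*$ and $k^*-k$ belong to $\mathcal K_+$.

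\begin{lemma}\label{lil}
Let $W_i$ be i.i.d.\ in $\R^d$ with a density bounded near $0$. Let $k\in\mathcal K$, let $\mathcal B\subset(0,\infty)$ be countable with infimum $0$, and put
\[
S_n(b)=\sup_{t\in\mathcal B,\ t\le b}\Big|\sum_{i=1}^n\big(k(W_i/t)-Ek(W_i/t)\big)\Big|.
\]
If $b_n\to0$ and $nb_n^d/\ln\ln n\to\infty$, then $S_n(b_n)=O_{a.s.}(\sqrt{nb_n^d\ln\ln n})$.
\end{lemma}

In every application, $\mathcal B$ consists of the positive rationals and the numbers $b_n$.

\begin{proof}
We may assume that $k\in\mathcal K_+$, that $k\le1$, and that $k(w)=0$ for $|w|>M$. Choose $\kappa$ with $P(|W_1|\le Mb)\le\kappa b^d$ for all $b>0$.

\emph{An exponential moment.} Fix $m$, $b$ and $0<\lambda\le1$. Let $\varepsilon_i$ be independent symmetric signs, independent of the $W_i$. For $0<\theta<1$, put
\[
I_{\theta,t}=\{i\le m:k(W_i/t)>\theta\},\qquad
R_\theta=\sup_{t\in\mathcal B,\ t\le b}\Big|\sum_{i\in I_{\theta,t}}\varepsilon_i\Big| .
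\]
The first inequality below is symmetrization \cite[Lemma 2.3.1]{VW1996}. The second follows from $k=\int_0^1\I_{k>\theta}\,d\theta$ and Jensen's inequality:
\[
Ee^{\lambda S_m(b)}\le E\exp\Big(2\lambda\sup_{t\in\mathcal B,\ t\le b}\Big|\sum_{i\le m}\varepsilon_ik(W_i/t)\Big|\Big)\le\int_0^1Ee^{2\lambda R_\theta}\,d\theta .
\]
The sets $I_{\theta,t}$, $t\le b$, are nested. They lie in $\{i\le m:|W_i|\le Mb\}$, whose size $N$ is binomial. Given the $W_i$, it follows that $R_\theta\le\max_{j\le N}|\xi_j|$ for a simple random walk $(\xi_j)$. L\'evy's inequality, $P(\max_{j\le N}|\xi_j|>\tau)\le2P(|\xi_N|>\tau)$, bounds the conditional mean of $e^{2\lambda R_\theta}$ by $4(\cosh2\lambda)^N$. Since $\cosh2\lambda\le1+3\lambda^2$, we obtain
\[
Ee^{\lambda S_m(b)}\le4\exp(3\kappa mb^d\lambda^2).
\]

\emph{Dyadic blocks.} Take $m=2^q$ and $b^d=2^{-j}$, where $q\ge3$ and $j\ge0$ are integers with $mb^d\ge\ln q$. The sequence $(S_n(b))_n$ is a submartingale, being a supremum of absolute values of martingales. Apply Doob's maximal inequality to $e^{\lambda S_n(b)}$ with $\lambda=\sqrt{\ln q/(mb^d)}$. This gives
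\[
P\Big(\max_{n\le m}S_n(b)>(3\kappa+3)\sqrt{mb^d\ln q}\Big)\le4q^{-3}.
\]
For each $q$ there are at most $q$ values of $j$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. For large $n$, choose $q$ and $j$ with $m/2<n\le m$ and $b^d/2<b_n^d\le b^d$. Then $\ln q\sim\ln\ln n$ and $\ln q\le mb^d\le4nb_n^d$. Since $S_n(b_n)\le S_n(b)$, the result follows.
\end{proof}

\begin{lemma}\label{approxas}
If $a_n\to0$ and $na_n^2/\ln\ln n\to\infty$, then $\hat c_n-c_n=O_{a.s.}(\sqrt{\ln\ln n/(na_n)})$.
\end{lemma}

\begin{proof}
Keep $r=2Ma_n$. Apply Lemma \ref{lil} with $W_i=Z_{i,\ell}$, $b_n=2r$, and $k=\I_{[0,1)}$ or $k=\I_{[-1,0)}$. By \eqref{H}, this bounds $|H_\ell(s)-s|$ for rational $|s|\le2r$. Since $H_\ell$ is left-continuous,
\[
\omega_n:=\max_{\ell=1,2}\ \sup_{|s|\le r}|H_\ell(s)-s|=O_{a.s.}\big(\sqrt{a_n\ln\ln n/n}\big)=o_{a.s.}(r).
\]
Thus, almost surely, $A_n$ holds for all large $n$. Next apply Lemma \ref{lil} with $W_i=Z_i$, $b_n=r$ and $k=\I_{[-1,1]^2}$. It shows that $N_n=\#\{i\le n:|Z_i|\le r\}$ is $O_{a.s.}(na_n^2)$. By \eqref{key}, almost surely for large $n$,
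\[
|\hat c_n-c_n|\le\frac{L\,\omega_nN_n}{na_n^3}=O\bigg(\sqrt{\frac{\ln\ln n}{na_n}}\bigg).\qedhere
\]
\end{proof}

\end{document}
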